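\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\DTV{d_{\rm TV}}
\def\eps{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf The Tail Ratio of Independent Sums versus Compound Poisson Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent real random variables, each nonzero with probability at most $p$, and let $T$ have the accompanying compound Poisson distribution. Without further assumptions we prove that $\Pr(S \ge t) \le \alpha \, (300 \log(e/\alpha))^{\kappa(p)}$, where $\alpha = \Pr(T \ge t) > 0$ and $\kappa(p) \le (p + p^2/4)/\log 2$. No exponent below $p/\log 2$ is possible. If each summand has a fixed sign and $p \le 1/2$, the logarithmic factor may be replaced with $1 + Cp$. For general intervals, a power of $e/\alpha$ with exponent of order $p$ is necessary and sufficient. The method also yields Zaitsev's bound for the Kolmogorov distance in the explicit form $5p$.
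\end{abstract}

\section{Introduction and main results}

Let $X_1, \ldots, X_n$ be independent random vectors in $\R^d$ such that
\[
	p_i := \Pr(X_i \ne 0) \ \le \ p
\]
for some $p \in (0,1]$. Unless stated otherwise, $d = 1$. The standard approximation for the distribution $Q$ of $S = \sum_i X_i$ is the accompanying compound Poisson distribution $P$. This is the law of
\[
	T \ = \ \sum_{i=1}^n \sum_{l=1}^{N_i} X_{il} ,
\]
where the $N_i$ are Poisson with mean one, the $X_{il}$ are copies of $X_i$, and all these variables are independent. In risk theory, $Q$ and $P$ are the individual and the collective model. \citet{LC60} showed that
\begin{equation}
\label{eq:LeCam}
	\DTV(Q,P) \ \le \ \sum\nolimits_i p_i^2 .
\end{equation}

For Bernoulli summands and $p < 1$, \citet{DW} proved that $Q(K)/P(K) \le (1-p)^{-1}$ for every set $K$ with $P(K) > 0$. Thus the Poisson model cannot underestimate a risk by more than a factor $1 + O(p)$, even if that risk is tiny. Their bound carries over to summands with a common conditional law given $X_i \ne 0$; see \citet{BR} for identically distributed summands. Once these conditional laws differ, however, the ratio can be as large as $e^{np}$.

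For arbitrary summands, the main result available is a theorem of \citet{Z83}: for all half-lines $H$,
\begin{equation}
\label{eq:Zaitsev}
	|Q(H) - P(H)| \ \le \ C p
\end{equation}
with an absolute constant $C$. This improved the rate $p^{1/3}$ of \citet{LC65}, and \citet{Z89} extended it to $\R^d$. We refer to \citet{AZ}, \citet{GZ} and \citet{CN} for this theory. Inequality \eqref{eq:Zaitsev} gives no control of relative errors when $P(H)$ is much smaller than $p$, which is the usual situation for ruin probabilities and p-values. There are also comparisons of stop-loss premiums \citep{BGGS} and various Poissonization inequalities for moments and tails \citep{B03,B24}. We know of none which bounds $Q(H)/P(H)$ for arbitrary summands by a factor that is free of $n$ and tends to one as $p \to 0$.

\paragraph{Main results.}
We determine how large the tail ratio $Q(H)/P(H)$ can be. Half-lines may be open or closed and may point in either direction. Let
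\[
	\kappa(p) \ := \ - \sum_{j \ge 1} \log_2(1 - 2^{-j} p)
	\ = \ \frac{1}{\log 2} \sum_{l \ge 1} \frac{p^l}{l (2^l - 1)}
	\ \le \ \frac{p + p^2/4}{\log 2} .
\]

\begin{Theorem}
\label{thm:main}
For arbitrary real summands with $\max_i p_i \le p \le 1$ and any half-line $H$ with $P(H) > 0$,
\[
	\frac{Q(H)}{P(H)} \ \le \ \Bigl( 300 \log \frac{e}{P(H)} \Bigr)^{\kappa(p)} .
\]
\end{Theorem}

With $p = 1$, this applies to every finite sum of independent real random variables. The logarithm cannot be removed. Let $\rho(p,\alpha)$ be the supremum of $Q(H)/P(H)$ over all $n$, all real summands with $\max_i p_i \le p$ and all half-lines with $P(H) \ge \alpha$.

\begin{Theorem}
\label{thm:sharp}
For each $p \in (0,1]$,
\[
	\frac{p}{\log 2}
	\ \le \ \liminf_{\alpha \to 0} \frac{\log \rho(p,\alpha)}{\log\log(1/\alpha)}
	\ \le \ \limsup_{\alpha \to 0} \frac{\log \rho(p,\alpha)}{\log\log(1/\alpha)}
	\ \le \ \kappa(p) .
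\]
Moreover, there are absolute constants $c, C, \alpha_0 > 0$ such that
\[
	c \, p \log\log(1/\alpha) \ \le \ \log \rho(p,\alpha) \ \le \ C p \log\log(1/\alpha)
	\quad\text{for all } p \in (0,1], \ \alpha \in (0,\alpha_0] .
\]
\end{Theorem}

Hence the exponent in Theorem~\ref{thm:main} is optimal up to a factor $1 + p/4$. For $\alpha \le \alpha_0$, the compound Poisson model is asymptotically conservative down to level $\alpha$, uniformly over all summands, if and only if $p \log\log(1/\alpha) \to 0$. We do not know the exact exponent for fixed $p$.

The examples behind Theorem~\ref{thm:sharp} involve summands which take both signs. For insurance claims, or for weighted Bernoulli sums with real weights, the dependence on the level disappears.

\begin{Theorem}
\label{thm:sign}
Suppose that $p \le 1/2$ and that each $X_i$ is almost surely nonnegative or almost surely nonpositive. Then for all half-lines $H$,
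\[
	Q(H) \ \le \ (1 + Cp) \, P(H)
\]
with an absolute constant $C$.
\end{Theorem}

We have not evaluated $C$. A single Bernoulli variable shows that $C \ge 1/2$. The last theorem describes what happens beyond half-lines.

\begin{Theorem}
\label{thm:poly}
Let $d \ge 1$, and let $K$ be an intersection of $m$ open or closed half-spaces with $P(K) > 0$. Then for arbitrary summands with $\max_i p_i \le p$,
\[
	\frac{Q(K)}{P(K)} \ \le \ \Bigl( \frac{e}{P(K)} \Bigr)^{4 m \kappa(p)} .
\]
Conversely, for each $p$ there are nonnegative real summands and singletons $K$, with $P(K) > 0$ arbitrarily small, such that $Q(K)/P(K) \ge P(K)^{-p/4}$.
\end{Theorem}

\begin{Remark}[Kolmogorov distance]
\label{rem:Kol}
Theorem~\ref{thm:main}, applied to $H$ and its complement, implies \eqref{eq:Zaitsev}. A direct use of our method shows that for arbitrary real summands,
\begin{equation}
\label{eq:five}
	\sup_{t \in \R} \, \bigl| \Pr(S \le t) - \Pr(T \le t) \bigr| \ \le \ 5 p .
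\end{equation}
We are not aware of an earlier numerical value for the constant in \eqref{eq:Zaitsev}.
\end{Remark}

Section~\ref{sec:aux} contains the tools, and the theorems are proved in Section~\ref{sec:proofs}. The main tool is a mixed-norm inequality for the two halves of a randomly split sum. Section~\ref{sub:Rad} is needed only for Theorem~\ref{thm:sign}.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Splitting the sum at random}

Let $\eps_1, \ldots, \eps_n$ be independent fair signs, independent of $X = (X_i)_i$, and put $S_\pm := \sum_{i : \eps_i = \pm 1} X_i$. Then $S = S_+ + S_-$, and both halves have the same law $G$. Making them independent leads to
\[
	Q' \ := \ G * G .
\]
This is the law of a sum of $2n$ independent terms, each nonzero with probability at most $p/2$. Its accompanying distribution is again $P$, and $Q \le 2^n Q'$. Define $Q_0 := Q$ and $Q_{j+1} := Q_j'$. By \eqref{eq:LeCam}, $Q_j \to P$ in total variation, so our task is to compare $Q$ with $Q'$. Let
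\[
	\gamma = \gamma(p) := - \log_2(1 - p/2) \in (0,1]
	\quad\text{and}\quad r := 1 + \gamma .
\]
The exponents $\gamma_j := \gamma(2^{-j}p)$, $j \ge 0$, of the successive steps sum to $\kappa(p)$.

\begin{Proposition}
\label{prop:mixed}
For bounded measurable $f, g : \R^d \to [0,\infty)$,
\[
	\Ex \Bigl[ \Ex \bigl( f(S_+) g(S_-) \,\big|\, X \bigr)^r \Bigr]
	\ \le \ \int f^r \, dG \int g^r \, dG .
\]
\end{Proposition}

The proof follows the scheme of \citet{Bon} and \citet{Bec}, a two-point inequality followed by Minkowski's inequality.

\begin{proof}[\bf Proof of Proposition~\ref{prop:mixed}]
We use that for $a, b \ge 0$ and $1 < r \le 2$,
\begin{equation}
\label{eq:Heron}
	(a+b)^r \ \le \ a^r + b^r + (2^r - 2) (ab)^{r/2} .
\end{equation}
This is a known comparison of power means and Heronian means \citep{Jan}, and here is a short argument. By symmetry and homogeneity we may assume that $b = 1/a \le 1$. The integral of $r(r-1)(x+y)^{r-2}$ equals $(a+b)^r - a^r - b^r$ over $[0,a] \times [0,b]$, and $2^r - 2$ over $[0,1]^2$. The map $(x,y) \mapsto (ay, x/a)$ sends $[1,a] \times [0,b]$ onto $[0,1] \times [b,1]$, preserves area and does not increase $x + y$. This proves \eqref{eq:Heron}.

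Let $n = 1$ and $q := p/2$. Write the law of $X_1$ as $(1 - 2q) \delta_0 + 2q V$, where $V$ may have an atom at $0$. Put $f_0 := f(0)$ and $f_1 := \|f\|_{L^r(V)}$, define $g_0, g_1$ likewise, and let $a := f_1 g_0$, $b := f_0 g_1$. Note that $2^{1-r} = 1 - q$. By Minkowski's inequality and \eqref{eq:Heron}, the left hand side of the assertion is at most
\begin{align*}
	(1 - 2q) & (f_0g_0)^r + q(1-q) (a+b)^r \\
	&\le \ (1 - 2q)(f_0g_0)^r + q(1-q)(a^r + b^r) + 2q^2 (f_0g_0f_1g_1)^{r/2} \\
	&\le \ (1 - q)^2 (f_0g_0)^r + q(1-q)(a^r + b^r) + q^2 (f_1g_1)^r \\
	&= \ \bigl( (1-q) f_0^r + q f_1^r \bigr) \bigl( (1-q) g_0^r + q g_1^r \bigr) .
\end{align*}
The last product is the right hand side.

For $n > 1$ let $\tilde G$ be the analogue of $G$ for $X_2, \ldots, X_n$. Put $\tilde f(x) := \|f(x + \cdot)\|_{L^r(\tilde G)}$, and define $\tilde g$ likewise. Given $X_1$, Minkowski's inequality and the induction hypothesis show that the $L^r$-norm of $\Ex(f(S_+)g(S_-) \,|\, X)$ is at most
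\[
	\bigl( \tilde f(X_1) \tilde g(0) + \tilde f(0) \tilde g(X_1) \bigr) / 2 .
\]
It remains to apply the case $n = 1$ to $\tilde f$ and $\tilde g$.
\end{proof}

To deal with atoms of $G$, let $\xi_+, \xi_-$ be uniform on $(0,1)$ and independent of each other and of everything else. Let $\nu$ be the common law of $\omega_\pm := (S_\pm, \xi_\pm)$. A \emph{rectangle} is a product $E = A \times B$ of Borel sets $A, B \subset \R^d \times (0,1)$, and its \emph{area} is $|E| := \nu(A) \nu(B)$. Proposition~\ref{prop:mixed}, with $f(x) = \Pr((x,\xi_+) \in A) \le 1$ and the analogous $g$, gives
\begin{equation}
\label{eq:rect}
	\Ex (\pi_E^r) \ \le \ |E|
	\quad\text{for}\quad
	\pi_E := \Pr \bigl( (\omega_+,\omega_-) \in E \,\big|\, X \bigr) .
\end{equation}
We say that countably many rectangles \emph{cover} a Borel set $K \subset \R^d$ if, almost surely on $\{S \in K\}$, one of them contains $(\omega_+,\omega_-)$.

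\begin{Proposition}
\label{prop:cover}
If the rectangles $E_j$ cover $K$, and if $w_j > 0$ are weights with $\sum_j w_j \le 1$, then
\[
	Q(K) \ \le \ \sum\nolimits_j w_j^{-\gamma} |E_j| .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cover}]
Since $S$ is a function of $X$, we have $\sum_j \pi_{E_j} \ge 1$ on $\{S \in K\}$. Hence, by H\"older's inequality,
\[
	1_K(S) \ \le \ \Bigl( \sum\nolimits_j \pi_{E_j} \Bigr)^r
	\ \le \ \sum\nolimits_j w_j^{-\gamma} \pi_{E_j}^r .
\]
Now take expectations and use \eqref{eq:rect}.
\end{proof}

For instance, if the summands are nonnegative integers, a point $x \in \mathbb{N}_0$ is covered by the $x+1$ rectangles $\{S_+ = y, S_- = x - y\}$. Equal weights and iteration give the density ratio bound $Q(\{x\}) \le (x+1)^{\kappa(p)} P(\{x\})$.

\subsection{Covering a half-line}
\label{sub:layers}

Let $d = 1$, and let $H$ be a half-line which is unbounded above. The variables
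\[
	U_\pm := G((S_\pm,\infty)) + \xi_\pm G(\{S_\pm\})
\]
are uniform on $(0,1)$, and $S_\pm = \psi(U_\pm)$ almost surely, where $\psi(u)$ is the $(1-u)$-quantile of $G$. A rectangle for $(U_+,U_-)$ in the unit square is therefore a rectangle in the above sense, with its usual area.

Let $\phi(u) := G(H - \psi(u))$ for $0 < u < 1$, and set $\phi(0) := 1$, $\phi(1) := 0$. This function is nonincreasing. The set $\{(u,v) : \psi(u) + \psi(v) \in H\}$ is contained in $\{0 < v \le \phi(u)\}$, and both sets have area
\[
	h \ := \ Q'(H) \ = \ \int_0^1 \phi(u) \, du .
\]
We decompose this region dyadically, as in the lemma of \citet{CK}.

Start with a partition of $(0,1]$ into $N$ intervals $(a,b]$, and let
\[
	\Delta \ := \ \sum_{(a,b]} (b - a) \bigl( \phi(a) - \phi(b) \bigr) .
\]
Bisect all intervals $j$ times, and on each resulting interval $(a,b]$ set $\phi_j^- := \phi(b)$ and $\phi_j^+ := \phi(a)$. Then $\phi_j^- \le \phi \le \phi_j^+$ and $\int (\phi_j^+ - \phi_j^-) = 2^{-j} \Delta$. Consider the disjoint layers
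\[
	\mathcal{L}_0 := \{0 < v \le \phi_0^-(u)\} , \qquad
	\mathcal{L}_j := \{\phi_{j-1}^-(u) < v \le \phi_j^-(u)\} \quad (j \ge 1) .
\]
The layer $\mathcal{L}_0$ consists of $N$ possibly empty rectangles. A bisection changes the lower step function only on left halves, so $\mathcal{L}_j$ consists of $2^{j-1} N$ rectangles for $j \ge 1$. The areas $b_j$ of the layers satisfy
\begin{equation}
\label{eq:areas}
	\sum_{j \ge 0} b_j \le h
	\quad\text{and}\quad
	b_j \le 2^{-j} \Delta \quad\text{for } j \ge 1 .
\end{equation}

\emph{If $p < 1$, these rectangles cover $H$.} Indeed, what remains of $\{0 < v \le \phi(u)\}$ after removing $\mathcal{L}_0, \ldots, \mathcal{L}_j$ lies in $2^j N$ rectangles with total area $2^{-j}\Delta$. By \eqref{eq:rect}, a rectangle $E$ has probability at most $|E|^{1/r}$. So the remainder has probability at most $(2^j N)^{1 - 1/r} (2^{-j}\Delta)^{1/r}$, and this tends to $0$ because $r < 2$.

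\subsection{An inequality for Rademacher sums}
\label{sub:Rad}

In this subsection $c, C > 0$ are absolute constants which may change from line to line, and $\Ex(Y; A) := \Ex(Y 1_A)$. Let $R = \sum_j a_j \eps_j$ be a finite sum with $a_j > 0$, and fix $t \in \R$. Each index $i$ is given a window $I_i$, which is either $[t - \ell_i, t)$ or $[t, t + \ell_i)$ with $0 \le \ell_i \le 2a_i$.

\begin{Proposition}
\label{prop:Rad}
For any set $B$ of indices,
\[
	\Gamma(B) \ := \ - \sum_{i \in B} \Ex(\eps_i ; R \in I_i) \ \le \ C \Pr(R \ge t) .
\]
\end{Proposition}

We first treat coefficients of one order of magnitude. Their contribution will be charged to certain values of $|R - t|$, so that different orders of magnitude can be added up. Let $\sigma^2 := \sum_j a_j^2$. For $0 < y \le \sigma$, let $\eta(y)$ be the smallest $u$ such that $\sum_{j : a_j \le u} a_j^2 \ge y^2$.

\begin{Proposition}
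\label{prop:scale}
There is an absolute constant $M \ge 1$ with the following property. Suppose that $a_j \le 1$ for all $j$, and $a_i > 1/2$ for $i \in B \ne \emptyset$. Suppose that the windows $I_i$, $i \in B$, lie on the same side of $t$ and within $[t_0,\infty)$, where $t_0 \le t$. Let $\beta := \sigma^{-2} \sum_{i \in B} a_i^2$. Then
\[
	\Gamma(B) \ \le \ C \Ex \bigl( w(|R - t|) ; R \ge t_0 \bigr) ,
\]
where $w(0) := 0$ and, for $x > 0$,
\[
	w(x) := \frac{1_{[x \ge 1/2]}}{x}
	+ \Bigl( \sqrt{\eta(\min(\sigma/2, Mx))} + \beta \, 1_{[3Mx \ge \sigma]} \Bigr)
		\min(1, \sigma/x) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:scale}]
The Berry--Esseen theorem provides a constant $C_1 \ge 4$ such that the following holds. Consider independent signs with means $\mu_j \in [-1/2,1/2]$, and an index set $J$ with $\max_J a_j \le u$ and $\sum_J a_j^2 = s^2$. Then
\begin{equation}
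\label{eq:BE}
	\Pr \Bigl( \sum_{j \in J} a_j(\eps_j - \mu_j) \in I \Bigr) \ge \frac{c|I|}{s}
	\quad\text{for intervals } I \subset [-2s,2s] \text{ with } |I| \ge C_1 u .
\end{equation}
Put $z := t/\sigma$ and $L := \sigma/(1 + |z|)$. Order $B$ by decreasing window length, and let $D \ge 0$ be the largest partial sum of $(-\eps_i)_{i \in B}$, including the empty sum. The windows are nested, so with $I_*$ denoting their union,
\begin{equation}
\label{eq:D}
	\Gamma(B) \ \le \ \Ex(D ; R \in I_*) .
\end{equation}

\emph{Case 1: $L \le C_1$.} Here $\sigma^2 \le C(1 + |t|)$. If $t < 0$, Hoeffding's inequality gives $\Gamma(B) \le 4\sigma^2 \Pr(R < t+2) \le C/(1 + |t|)$. The event $\{1/2 \le R \le 4\sigma\}$ has probability at least $1/4 - 1/16$, and $w(R-t) \ge c/(1+|t|)$ on it. This yields the claim.

For $t \ge 0$ we use the chain construction of \citet{GK}, which was also applied to Rademacher tails by \citet{KK}. On $\{D \ge 1\}$, let $\Phi$ change the sign at the first position where the partial sums reach $D$. That sign is $-1$. Afterwards the maximum is $D - 1$, attained for the last time one position earlier. Thus $\Phi$ is injective, lowers $D$ by one and raises $R$ by more than one. Consequently, the points $\Phi^j(\eps)$ with $R(\eps) \in [y,y+1]$ and $1 \le j \le D(\eps)$ are all distinct, and
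\[
	\Ex \bigl( (D - l)^+ ; R \in [y,y+1] \bigr) \ \le \ \Pr(R > y + l + 1)
	\quad\text{for } l = 0,1,2,\ldots
\]
Using $l = 0$ on $[t - 1/2, t+2)$ and $l = 2$ on $[t-2, t - 1/2)$, we get from \eqref{eq:D} that
\[
	\Gamma(B) \ \le \ 5 \Pr(R \ge t + 1/2) + 2 \Pr(R \in I_*, \, R < t - 1/2) .
\]
On the last event, $R \ge t_0$ and $w(|R-t|) \ge 1/2$. For the other term let $y := t + 1/2$ and $g(x) := (x - y - 2)^+$. Then
\[
	(y + 2) \Ex g(R) \ \le \ \Ex (R g(R)) \ = \ \sum\nolimits_j a_j \Ex(\eps_j g(R))
	\ \le \ \sigma^2 \Pr(R \ge y) .
\]
Hence $\Ex(R - t ; R \ge y) \le C \Pr(R \ge y)$, and the Cauchy--Schwarz inequality gives $\Pr(R \ge y) \le C \Ex((R-t)^{-1}; R \ge y)$. This settles Case 1.

\emph{Case 2: $L > C_1$.} Until $M$ is chosen below, the constants do not depend on it. After splitting $B$ into at most four parts, we may assume that $\beta \le 1/3$. Choose $\theta$ such that $\sum_j a_j \tanh(\theta a_j) = t$. It has the sign of $t$ and minimizes $\Ex e^{\theta(R-t)}$, and
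\[
	|z|/\sigma \le |\theta| \le 2|z|/\sigma \le 2/L , \qquad
	A := \Ex e^{\theta(R-t)} \le e^{-z^2/2} .
\]
Let $\Pr_\theta$ have density $e^{\theta(R-t)}/A$. Under $\Pr_\theta$ the signs are independent with means $\mu_j = \tanh(\theta a_j) \in [-1/2,1/2]$. Writing $\bar\eps_j := \eps_j - \mu_j$, we have $W := R - t = \sum_j a_j \bar\eps_j$. Let $W^\circ := \sum_{j \notin B} a_j \bar\eps_j$.

\emph{Smoothing.} Let $\tau_0 := \min(\sigma/2, ML) \ge L/2$ and $u := \min(1, 2\eta(\tau_0))$. Adding indices one by one, we find a set $J$ disjoint from $B$ such that
\[
	\max_{j \in J} a_j \le u
	\quad\text{and}\quad
	\tau_0^2 \le \tau^2 := \sum_{j \in J} a_j^2 \le \sigma^2/3 .
\]
For $|x| \le 1/u$, the characteristic function of $W^\circ$ under $\Pr_\theta$ is bounded in modulus by $e^{-c\tau^2x^2} \chi(x)$, where
\[
	\chi(x) := \exp \Bigl( - \frac38 \sum_{j \notin B \cup J} \sin^2(a_j x) \Bigr) .
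\]
This is a nonnegative characteristic function, and $\chi(x) \le e^{-c\sigma^2x^2}$ on $[-1,1]$. The integral $\int \chi(x) (1 - |x - y|)^+ dx$ is maximal at $y = 0$, so the integral of $\chi$ over any unit interval is at most $C/\sigma$.

Let $\Xi$ be an independent variable with density proportional to $x^{-4} \sin^4(x/4)$. Its characteristic function vanishes outside $[-1,1]$, and $\Ex|\Xi| < \infty$. By Fourier inversion, $W^\circ + u\Xi$ has a density $f$ with
\begin{equation}
\label{eq:density}
	\|f\|_\infty \le C/\sigma
	\quad\text{and}\quad
	\|f'\|_\infty \le C/(\tau\sigma) .
\end{equation}
In particular, for all intervals $I$,
\begin{equation}
\label{eq:conc}
	\Pr_\theta(W^\circ \in I) \ \le \ C(|I| + u)/\sigma .
\end{equation}
Applying \eqref{eq:BE} first to the complement of $J$ with the interval $[-\tau,\tau]$, and then to $J$, we also get
\begin{equation}
\label{eq:lower}
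	\Pr_\theta(W \in I) \ \ge \ c|I|/\sigma
	\quad\text{if } I \subset [-2,2] \text{ and } |I| \ge C_1 u .
\end{equation}

\emph{Short windows.} Let $B' := \{i \in B : \ell_i < C_1u\}$, define $D'$ like $D$ but for $B'$, and let $b := \#B \le 4\beta\sigma^2$. By \eqref{eq:D} and \eqref{eq:conc},
\begin{equation}
\label{eq:short}
	\Gamma(B') \ \le \ C A u \, \sigma^{-1} \Ex_\theta D' .
\end{equation}
Doob's inequality gives $\Ex_\theta D' \le 2\sqrt{b} + |\theta| b$. If $\theta > 0$, then $\Ex_\theta e^{-\theta\eps_i} = \cosh(\theta(1 - a_i))/\cosh(\theta a_i) \le 1$ for $i \in B$. In that case the maximal inequality for supermartingales shows that $\Pr_\theta(D' \ge x) \le e^{-\theta x}$, so $\Ex_\theta D' \le 1/\theta$.

\emph{Long windows.} Let $B'' := B \setminus B'$, $\Lambda := \sum_{i \in B''} \ell_i \le 2b$ and $g_i(x) := e^{-\theta x} 1_{I_i}(t + x)$. Then $\Gamma(B'') = - A (\Sigma_1 + \Sigma_2 + \Sigma_3)$, where, with sums over $i \in B''$,
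\begin{align*}
	\Sigma_1 &:= \sum \mu_i \Ex_\theta g_i(W) , \qquad
	\Sigma_2 := \sum \Ex_\theta \bigl( \bar\eps_i g_i(W + u\Xi) \bigr) , \\
	\Sigma_3 &:= \sum \Ex_\theta \bigl( \bar\eps_i (g_i(W) - g_i(W + u\Xi)) \bigr) .
\end{align*}
By \eqref{eq:conc}, $|\Sigma_1| \le C|\theta|\Lambda/\sigma$. By \eqref{eq:lower}, $\Sigma_1 \ge c\theta\Lambda/\sigma$ if $\theta > 0$. Averaging over $\eps_i$ and using \eqref{eq:density} shows that $|\Sigma_2| \le C\Lambda/(\tau\sigma)$.

Each $g_i$ is an integral of the functions $1_{[y,\infty)}$, $|y| \le \ell_i$, against a signed measure of total variation at most $C$. So $|\Sigma_3|$ is at most $C$ times the supremum of
\[
	\Ex_\theta \sum_{i \in B''} e_i \bar\eps_i \bigl( 1_{[W \ge y_i]} - 1_{[W + u\Xi \ge y_i]} \bigr)
\]
over constants $e_i = \pm 1$ and $|y_i| \le \ell_i$. For $l \in \mathbb{Z}$, consider the $n_l$ indices with $y_i \in [lu, (l+1)u)$, ordered by $y_i$. Their part of the sum is a difference of two partial sums of $(e_i\bar\eps_i)$, and it vanishes unless $|W - lu| \le u(1 + |\Xi|)$. Conditioning on $\Xi$ and $(\eps_i)_{i \in B}$, and using \eqref{eq:conc} and Doob's inequality, we bound its expectation by $C \sqrt{n_l} \, u/\sigma$. For these indices, $1 + |l| \le 3\ell_i/u \le 6/u$. Thus, by the Cauchy--Schwarz inequality,
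\[
	|\Sigma_3| \ \le \ \frac{Cu}{\sigma} \Bigl( \frac{\Lambda}{u} \sum_{|l| \le 6/u} \frac{1}{1 + |l|} \Bigr)^{1/2}
	\ \le \ \frac{C}{\sigma} \bigl( \Lambda \sqrt{u} \bigr)^{1/2} .
\]

\emph{Conclusion.} Since $|\theta|$ and $1/\tau$ are at most $2/L$, these bounds yield
\begin{equation}
\label{eq:all}
	\Gamma(B) \ \le \ \frac{CA}{\sigma} \Bigl( \frac{b}{L} + (b\sqrt{u})^{1/2} \Bigr)
	\ \le \ \frac{CAL}{\sigma} \bigl( \beta(1 + z^2) + \sqrt{u} \bigr) .
\end{equation}
If $z \ge 2M$, then $\tau \ge ML$ and $\theta \ge 1/(2L)$. We fix $M$ so large that in this case $\Sigma_1 + \Sigma_2 \ge c\Lambda/(L\sigma)$. Together with \eqref{eq:short}, this gives
\begin{equation}
\label{eq:far}
	\Gamma(B) \ \le \ \frac{A}{\sigma} \Bigl( CuL + C(\Lambda\sqrt{u})^{1/2} - \frac{c\Lambda}{L} \Bigr)
	\ \le \ \frac{CAL}{\sigma} \sqrt{u}
	\quad\text{if } z \ge 2M .
\end{equation}

Suppose that $t \ge 0$. Then $\Pr(L \le W \le 2L) \ge cAL/\sigma$ by \eqref{eq:BE}. On this event, $w(W) \ge c\sqrt{u}$, and even $w(W) \ge c(\sqrt{u} + \beta)$ if $z < 2M$. So the claim follows from \eqref{eq:all} and \eqref{eq:far}.

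If $t < 0$, then \eqref{eq:all} and $A \le e^{-z^2/2}$ give $\Gamma(B) \le C(\beta + \sqrt{u})/(1 + |z|)$. The event $\{\sigma/2 \le R \le 2\sigma\}$ has probability at least $c$, and $w(W) \ge c(\beta + \sqrt{u})/(1 + |z|)$ on it.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Rad}]
We may assume that the windows $I_i$, $i \in B$, lie on one side of $t$, and that $\Ex(\eps_i; R \in I_i) < 0$ for all $i \in B$. For right windows put $t_0 := t$. For left windows let $I_i = [t_0,t)$ be the longest one. Since $\ell_i \le 2a_i$, changing the sign $\eps_i$ shows that
\[
	\Pr(R \in I_i) \ \le \ 2 \Pr(\eps_i = -1, \, R \in I_i) \ \le \ 2\Pr(R \ge t) .
\]
In both cases, $\Pr(R \ge t_0) \le 3 \Pr(R \ge t)$.

Consider the integers $k$ for which $B_k := \{i \in B : 2^{k-1} < a_i \le 2^k\}$ is nonempty. Let $\sigma_k^2 := \sum_{j : a_j \le 2^k} a_j^2$ and $\beta_k := \sigma_k^{-2} \sum_{i \in B_k} a_i^2$. Condition on the signs $\eps_j$ with $a_j > 2^k$, rescale, and apply Proposition~\ref{prop:scale}. This gives $\Gamma(B_k) \le C \Ex(w_k(|R-t|); R \ge t_0)$, where $w_k(0) = 0$ and
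\[
	w_k(x) = \frac{2^k}{x} 1_{[x \ge 2^{k-1}]}
	+ \Bigl( \sqrt{2^{-k} \eta(\min(\sigma_k/2, Mx))} + \beta_k 1_{[3Mx \ge \sigma_k]} \Bigr)
		\min \Bigl( 1, \frac{\sigma_k}{x} \Bigr) .
\]
It remains to show that $\sum_k w_k(x) \le C$ for $x > 0$. The first terms sum to at most $4$. If $\sigma_k > 3Mx$, then $\eta(Mx) \le 2^k$, so the second terms for these $k$ have a bounded geometric sum. Divide the other $k$ into classes according to $2^j \le \sigma_k < 2^{j+1}$, where $2^j \le 3Mx$. Within one class, $\sum \beta_k \le 4$ and $\eta(\sigma_k/2) \le \eta(2^j) \le 2^k$. Hence the class contributes at most $C 2^j/x$, and these bounds sum to at most $CM$.
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

By reflection, it suffices to consider half-lines which are unbounded above.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We first show that for $h = Q'(H) > 0$,
\begin{equation}
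\label{eq:step}
	Q(H) \ \le \ h \bigl( 300 \log(e/h) \bigr)^\gamma .
\end{equation}
In Section~\ref{sub:layers} take
\[
	N := 1 + \lceil \log_2(1/h) \rceil \ \le \ 2\log(e/h)
\]
and the partition with endpoints $0, 2^{1-N}, 2^{2-N}, \ldots, 1$. The first interval contributes at most $2^{1-N} \le h$ to $\Delta$. The other intervals satisfy $b - a = a$, and the rectangles $(0,a] \times (\phi(b),\phi(a)]$ are disjoint and lie below the graph of $\phi$. Thus $\Delta \le 2h$.

If $\gamma \ge 1/4$, cover $H$ by the $N$ rectangles below $\phi_0^+$. Their total area is at most $3h$. Proposition~\ref{prop:cover} with equal weights gives $Q(H) \le 3 N^\gamma h \le (81N)^\gamma h$.

If $\gamma < 1/4$, use the layers. Each rectangle of $\mathcal{L}_0$ gets weight $1/(2N)$, and each rectangle of $\mathcal{L}_j$, $j \ge 1$, gets weight $4^{-j}/N$. These weights sum to one. By Proposition~\ref{prop:cover}, H\"older's inequality and \eqref{eq:areas},
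\begin{align*}
	\frac{Q(H)}{h N^\gamma} \
	&\le \ \sum_{j \ge 0} 4^{\gamma \max(j,2)} \frac{b_j}{h}
	\ \le \ \Bigl( \sum_{j \ge 0} 2^{\max(j,2)/2} \frac{b_j}{h} \Bigr)^{4\gamma} \\
	&\le \ \Bigl( 2 + \sum_{j \ge 3} (2^{j/2} - 2) 2^{1-j} \Bigr)^{4\gamma}
	\ = \ (2 + \sqrt{2})^{4\gamma} \ \le \ 136^\gamma .
\end{align*}
This proves \eqref{eq:step} in both cases.

The right hand side of \eqref{eq:step} is nondecreasing in $h \in (0,1]$, and $h = 0$ implies $Q(H) = 0$. So with $\alpha := P(H)$, the numbers $h_j := \max(Q_j(H), \alpha)$ satisfy
\[
	h_j \ \le \ h_{j+1} \bigl( 300 \log(e/h_{j+1}) \bigr)^{\gamma_j}
	\ \le \ h_{j+1} \bigl( 300 \log(e/\alpha) \bigr)^{\gamma_j} .
\]
Since $h_j \to \alpha$ and $\sum_j \gamma_j = \kappa(p)$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, fix $m \ge 1$ and let
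\[
	a_j := m2^m + 2^{j-1} \quad (1 \le j \le m), \qquad
	t := \sum\nolimits_j a_j = (m^2 + 1) 2^m - 1 .
\]
The only solution of $\sum_j n_j a_j = t$ in nonnegative integers is $n_1 = \cdots = n_m = 1$. Indeed, the sizes of the $a_j$ force $\sum_j n_j = m$, so $\sum_j n_j 2^{j-1} = 2^m - 1$. If some $n_j$ exceeded one, carrying would produce a binary expansion of $2^m - 1$ with fewer than $m$ ones.

For each $j$ take $k$ independent summands which equal $a_j$ with probability $q \le p$ and vanish otherwise. Let $S_0$ be the total sum and $T_0$ its compound Poisson counterpart. Put $b := \Pr(S_0 = t)$ and $\pi := \Pr(T_0 = t)$. We use two choices of $k$ and $q$:
\begin{align}
\label{eq:ex1}
	k = 1, \ q = p : &\qquad \pi = (pe^{-p})^m, \quad b/\pi = e^{mp} ; \\
\label{eq:ex2}
	k = \lceil 1/p \rceil, \ q = 1/k : &\qquad \pi = e^{-m}, \quad
		b/\pi = \bigl( e (1 - 1/k)^{k-1} \bigr)^m \ge e^{m/(2k)} .
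\end{align}

Next we turn the point $t$ into a tail. Let $\theta := \log(4/\pi)$. Independently, keep each jump $a_j$ with probability $e^{-\theta a_j}$, and otherwise replace it with $-y$. As $y \to \infty$, the probabilities of $H = [t,\infty)$ for the new summands satisfy
\[
	Q(H) \ \to \ \Ex(e^{-\theta S_0}; S_0 \ge t) = e^{-\theta t}(b + r_S) ,
	\qquad
	P(H) \ \to \ e^{-\theta t}(\pi + r_T) .
\]
Here $r_S$ and $r_T$ are the expectations of $e^{-\theta(x-t)} 1_{[x \ge t+1]}$ at $x = S_0$ and $x = T_0$. They lie in $[0,\pi/4]$, and $|r_S - r_T| \le mkq^2 \pi/4$ by \eqref{eq:LeCam}. Thus
\[
	\rho(p,\alpha) \ \ge \ \frac{b + r_S}{\pi + r_T}
	\quad\text{whenever}\quad
	\theta (m^2+1) 2^m < \log(1/\alpha) .
\]
Take the largest such $m$. Since $\theta$ is an affine function of $m$, we have $m \sim \log_2\log(1/\alpha)$ as $\alpha \to 0$.

In case \eqref{eq:ex1} the ratio is at least $0.8 \, e^{mp}$, which proves the first lower bound. In case \eqref{eq:ex2}, $m$ does not depend on $p$. With $x := m/(2k) \ge mp/4$, the ratio is at least
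\[
	1 + 0.8 (e^x - 1 - x/2) \ \ge \ 1 + 0.4 (e^x - 1) \ \ge \ e^{0.4x} \ \ge \ e^{mp/10} .
\]
This proves the second lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sign}]
We may assume that all $p_i$ are positive and, by taking limits, that $H = [t,\infty)$. As in \citet{DW}, we multiply the $p_i$ by a factor $s \in [0,1]$, but we replace the missing part with Poisson summands. Let $V_i$ be the law of $X_i$ given $X_i \ne 0$, and define
\[
	S_s \ := \ \sum\nolimits_i Z_i Y_i + T_s , \qquad Z_i := \zeta_i (1 + \eps_i)/2 .
\]
Here $Y_i \sim V_i$, the $\zeta_i$ are Bernoulli variables with means $2sp_i \le 1$, and $T_s$ is compound Poisson with L\'evy measure $(1-s) \sum_i p_i V_i$. Let $Y_i' \sim V_i$ as well, with all of $Y_i, Y_i', \zeta_i, \eps_i, T_s$ independent. The function $h(s) := \Pr(S_s \ge t)$ satisfies $h(0) = P(H)$ and $h(1) = Q(H)$.

In terms of convolutions, $S_s$ has law $\prod_i (\delta_0 + sp_iD_i) \exp((1-s)p_iD_i)$ with $D_i := V_i - \delta_0$. The $i$-th factor has derivative $-sp_i^2 D_i^2 \exp((1-s)p_iD_i)$. Writing $\nabla_y f := f(\cdot + y) - f$, we obtain
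\[
	h'(s) \ = \ - \sum\nolimits_i s p_i^2 \Ex \nabla_{Y_i} \nabla_{Y_i'} 1_H (S_s - Z_iY_i) .
\]
By symmetry in $(Y_i,Y_i')$ we may insert the factor $c_i := 1_{[|Y_i'| < |Y_i|]} + 1_{[|Y_i'| \le |Y_i|]}$ into the $i$-th expectation. Averaging over $(\zeta_i,\eps_i)$ then shows that
\[
	h'(s) \ = \ - \sum\nolimits_i p_i \Ex \bigl( c_i \zeta_i \eps_i \nabla_{Y_i'} 1_H(S_s) \bigr) .
\]

Now condition on everything except the signs. Up to a constant, $S_s$ equals $\sum_{i : \zeta_i = 1} a_i \tilde\eps_i$ with $a_i := |Y_i|/2$ and fair signs $\tilde\eps_i := \mathrm{sign}(Y_i) \eps_i$. Because $Y_i$ and $Y_i'$ have the same sign,
\[
	\eps_i \nabla_{Y_i'} 1_H \ = \ \tilde\eps_i 1_{I_i} ,
\]
where $I_i$ is $[t - |Y_i'|, t)$ or $[t, t + |Y_i'|)$. Its length is at most $2a_i$ whenever $c_i > 0$. Apply Proposition~\ref{prop:Rad} to the indices whose conditional contribution to $h'(s)$ is positive. Since $p_ic_i \le 2p$, this gives $h'(s) \le 2Cp \, h(s)$. Hence $h(1) \le e^{2Cp} h(0)$, which is the claim with another constant.
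\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:poly}]
The upper bound is trivial unless $4m\kappa(p) < 1$, which we assume. For each of the $m$ half-spaces, apply Section~\ref{sub:layers} with $N = 1$ to the corresponding linear functional of $S_\pm$. Then $\Delta = 1$ and $\mathcal{L}_0 = \emptyset$. Give each rectangle of $\mathcal{L}_j$ the weight $2^{1-2j}$, so that the weights sum to one. For the $l$-th half-space, let $W_l$ be the function which equals $2^{2j-1}$ on $\mathcal{L}_j$ and vanishes outside the layers. By \eqref{eq:areas},
\[
	\int W_l^{1/4} \, d(\nu \otimes \nu) \ \le \ \sum_{j \ge 1} 2^{-j} 2^{(2j-1)/4} \ < \ e .
\]

Intersecting one rectangle from each of the $m$ families yields a rectangle, and all such intersections together cover $K$. We give them the product weights. The set where $W_1 \cdots W_m > 0$ has $\nu \otimes \nu$-measure at most $Q'(K)$. Thus Proposition~\ref{prop:cover} and H\"older's inequality give
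\[
	Q(K) \ \le \ \int (W_1 \cdots W_m)^\gamma \, d(\nu \otimes \nu)
	\ \le \ Q'(K)^{1 - 4m\gamma} e^{4m\gamma} .
\]
Consequently $Q_j(K)/e \le (Q_{j+1}(K)/e)^{1 - 4m\gamma_j}$ for all $j$. Since $\prod_j (1 - 4m\gamma_j) \ge 1 - 4m\kappa(p)$, we obtain $Q(K)/e \le (P(K)/e)^{1 - 4m\kappa(p)}$, as asserted.

The converse is provided by \eqref{eq:ex2} with $K = \{t\}$, because there $b/\pi \ge \pi^{-1/(2k)} \ge \pi^{-p/4}$.
\end{proof}

\begin{proof}[\bf Proof of inequality \eqref{eq:five}]
We may assume that $q := p/2 \le 1/10$. Use the layers with $N = 1$ and the weights $2^{1-2j}$ of the previous proof. By Proposition~\ref{prop:cover}, \eqref{eq:areas} and $2^{-\gamma} = 1 - q$,
\[
	Q(H) - Q'(H) \ \le \ \sum_{j \ge 1} 2^{-j} \bigl( 2^{(2j-1)\gamma} - 1 \bigr)
	\ = \ \frac{3q - 2q^2}{1 - 4q + 2q^2} \ \le \ 5q .
\]
Summing over the steps $q = p/2, p/4, \ldots$ gives $Q(H) - P(H) \le 5p$. The same bound holds for the complementary half-line.
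\end{proof}

\end{document}
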